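\documentclass[10pt,amsmath,amssymb,aps,prl,twocolumn]{revtex4-2}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bea}{\begin{eqnarray}}
\newcommand{\eea}{\end{eqnarray}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{{\cal T}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cD}{{\cal D}}
\newcommand{\stat}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\pf}[1]{\smallskip\noindent{\it #1.}}
\newcommand{\fin}{\hfill$\square$\smallskip}

\begin{document}

\title{Gaussian Networks of Spiking Neurons: \\
Exact Runaway Threshold of an Isolated Pool with Net Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pool of $N$ noiseless leaky integrate-and-fire neurons is studied rigorously after a brief uniform stimulus. The synapses are delayed $\alpha$-functions, the weights are independent Gaussians of mean $\mu/N>0$ and variance $\sigma^2/N>0$, and there is no refractory period. The reduction to one equivalent neuron is proved on finite time intervals, and its runaway threshold is found exactly. It is an explicit curve $\mu_c(\sigma)$, independent of the synaptic time constant and of the delay. Below the curve the equivalent neuron has bounded activity for every stimulus. If, in addition, the synapses are at least as slow as the membrane or the disorder is weak enough, then with high probability the finite network falls silent forever within a time $O(\ln N)$. Above the curve, with high probability, a strong enough stimulus makes the finite network run away for all time. Its growth exponent and the distribution of its activity are determined as $N\to\infty$.
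\\
\\
\noindent PACS numbers: 87.19.La, 05.45.-a, 87.18.Sn
\end{abstract}

\maketitle

A short stimulus can start an episode of activity that lasts much longer than the stimulus itself. In the {\it Xenopus} embryo this happens even in one half of the spinal system with inhibition blocked \cite{Soffe}. Fulvi Mari \cite{FM} modelled such a pool by integrate-and-fire (IF) neurons with quenched Gaussian weights, and reduced it, by a replica calculation, to one neuron driven by a self-consistent colored noise. His simulations showed that the activity dies when the mean weight is below a critical bound, that it grows without control above the bound, and that disorder seems to lower the bound. The bound was analysed only without disorder, for a single synchronous spike.

Later theories of sustained activity in random spiking networks have mostly relied on simulations or on approximations of the input statistics \cite{Brunel,Kriener,Tonjes}. For rate units, dynamical mean-field theory \cite{SCS} gives non-rigorous phase diagrams with a line of unbounded growth, both for threshold-linear networks \cite{KS} and for Lotka-Volterra systems \cite{Bunin}. The curve found below has the same parametric form as the one given by their static equations. Rigorous mean-field limits with weights of order $N^{-1/2}$ are known for noisy or smooth dynamics on bounded time intervals \cite{BAG,MS,CT,CCM}, and the mathematical work on IF networks mainly treats neurons with their own diffusive noise \cite{DIRT,Graz,JZ}. These results do not decide the fate of the pool of Ref.~\cite{FM}. In the present work its threshold is determined with no approximation of the spikes or of the noise color, and runaway and extinction are proved in the finite network over an infinite time horizon.

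Threshold and membrane time constant equal $1$. Each potential starts from $0$, is reset to $0$ on reaching $1$, and between spikes follows
\be
\frac{dV_i}{dt}=-V_i+I+h_i,\quad h_i=\sum_j w_{ij}x_j,\quad x_j=J*r_j .
\label{model}
\ee
Here $r_j=\sum_m\delta(t-T_j^m)$ is the spike train, $*$ is convolution in time, and all signals vanish for $t<0$. The synaptic current is $J(t)=\alpha^2(t-\tau)_+e^{-\alpha(t-\tau)}$, with $u_\pm=\max(\pm u,0)$. The stimulus is $I=A\geq0$ on $[0,t_0]$ and $I=0$ afterwards. The weight matrix is $W=(w_{ij})$, with $w_{ij}=\mu/N+\sigma G_{ij}$ and $G_{ij}$ independent centered Gaussians of variance $1/N$. Throughout, $\mu,\sigma,\alpha,\tau>0$. Self-couplings are kept for convenience. Deleting them, as in Ref.~\cite{FM}, changes $W$ by $o(1)$ in operator norm, which is absorbed in the error terms below.

The equivalent neuron of Ref.~\cite{FM} is one IF neuron with input $I+h$ and output $x=J*r$. The process $h$ is Gaussian, with mean $\mu\nu(t)$ and covariance $\sigma^2q(t,t')$, where
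\be
\nu(t)=\la x(t)\ra,\qquad q(t,t')=\la x(t)x(t')\ra .
\label{equiv}
\ee
Brackets denote expectation for this neuron and the arithmetic average over neurons for the network. In both cases $\|f\|=\la f^2\ra^{1/2}$. The network average $\la x(t)\ra$ is written $\nu_N(t)$, and $d_2$ is the quadratic Wasserstein distance. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$, everything else being fixed.

\stat{Theorem 1} {\it Equation~(\ref{equiv}) has a unique solution in law. For every $T$, the empirical law of the pairs $(h_i,x_i)$ converges in probability to the law of $(h,x)$, in the distance $d_2$ on $L^2[0,T]\times C[0,T]$.}
\smallskip

Let $\xi$ be a standard Gaussian and $\psi_k(\kappa)=\la(\kappa+\xi)_+^k\ra$. Define $\kappa>0$, $c\geq1$ and the gain $\Lambda$ by
\be
\frac{\mu}{\sigma}=\kappa c,\quad c=\frac{\sqrt{\psi_2(\kappa)}}{\psi_1(\kappa)},\quad \Lambda=\sigma\sqrt{\psi_2(\kappa)} .
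\label{gain}
\ee
It is shown below that $\kappa$ is unique and that $\Lambda$ increases strictly with $\mu$. The critical curve $\Lambda=1$ is
\be
\mu_c=\kappa/\psi_1(\kappa),\qquad \sigma^2=1/\psi_2(\kappa),\qquad \kappa>0 .
\label{curve}
\ee
It joins $(\mu,\sigma)=(1,0)$ to $(0,\sqrt2)$. For $\sigma\geq\sqrt2$ one always has $\Lambda>1$.

\stat{Theorem 2} {\it (a) If $\Lambda<1$, then for every stimulus $\nu$ is bounded and $\limsup_{t\to\infty}\nu(t)\leq C_\alpha/(1-\Lambda)$, where $C_\alpha=\int(J+J')_-\,dt$.

(b) There is $\sigma_0=\sigma_0(\alpha,\tau)>0$ with the following property. Let $\Lambda\leq1$, and let either $\alpha\leq1$ or $\sigma\leq\sigma_0$. For every stimulus there is $C$ such that w.h.p.\ the network fires at most $CN$ spikes in all, and none after time $C\ln N$.}

\stat{Theorem 3} {\it Let $\Lambda>1$, and let $\lambda>0$ solve
\be
\Lambda\,\alpha^2e^{-\lambda\tau}=(\alpha+\lambda)^2 .
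\label{exponent}
\ee
There is $\nu_*=\nu_*(\mu,\sigma,\alpha,\tau)$ such that the following holds whenever $\sup_t\nu(t)>\nu_*$, in particular for all large $A$ at fixed $t_0>0$.

(a) As $t\to\infty$, $e^{-\lambda t}\nu(t)$ has a finite positive limit, and $x(t)/\nu(t)$ converges in law to $(\kappa+\xi)_+/\psi_1(\kappa)$.

(b) For every $\eps>0$ there are arbitrarily large $T$ such that w.h.p.\ the network satisfies, simultaneously for all $t\geq T$,}
\be
|\ln\nu_N(t)-\lambda t|\leq\eps t,\quad
\left\|\frac{x(t)}{\nu_N(t)}-\frac{x(T)}{\nu_N(T)}\right\|\leq\eps .
\label{forever}
\ee

The proofs start from exact relations for one neuron with an arbitrary locally integrable input. Constants $C$ may change from line to line, and never depend on $N$ or on time. Put $K(t)=e^{-t}$, $E(t)=e^{-\gamma t}$ and $\gamma=\min(\alpha,1)/2$, so that $J+|J'|\leq CE$ and $K*E\leq2E$. With $U=K*(I+h)$ and $Y=K*r$,
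\be
V=U-Y\leq U,\qquad Y\geq(U-1)_+ .
\label{UY}
\ee
If $g$ is piecewise smooth and continuous, with $g(0)=0$ and $g(1)=1$, each spike lowers $g(V)$ by $1$. Hence, as measures,
\be
r=g'(V)(I+h-V)-[g(V)]' .
\label{ident}
\ee
The choices $g(V)=v$ and $g(V)=v^2$, where $v=V_+\in[0,1]$, give
\bea
x&\leq&J*(I+h_+)-(J+J')*v, \label{up}\\
x&\leq&2J*[v(I+h_+)]+|J'|*v. \label{up2}
\eea
The first choice also gives $e^{-ut}*r\leq e^{-ut}*(I+h_+)$ for every rate $u\in[0,1]$. Thus the number of spikes is at most $\int(I+h_+)dt$, and
\be
Y\leq K*(I+h_+),\quad x+|x'|\leq CE*r\leq CE*(I+h_+).
\label{lip}
\ee

The randomness of the weights enters through the standard bound $\|W\|\leq\mu+3\sigma$, valid w.h.p.\ \cite{Versh}, and through the next lemma, a form of Bolthausen's conditioning argument \cite{Bolt,BM}. Call a list of vectors $f_1,\dots,f_l\in\mathbb R^N$ {\it adaptive} if each $f_j$ is a measurable function of $Gf_1,\dots,Gf_{j-1}$.

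\stat{Lemma 1} {\it For an adaptive list of length $l$, $\eta>0$ and $N\geq N_0(l,\eta)$, the following has probability at least $1-e^{-N\eta^2/8}$. For all $u_1,\dots,u_d$ in the span of the list, the empirical law of $(Gu_1,\dots,Gu_d)$ is within $d_2$-distance $\eta(\sum\|u_j\|^2)^{1/2}$ of the centered Gaussian law with covariance $\la u_ju_{j'}\ra$.}

\pf{Proof} Orthonormalize the list in order, inserting a new orthogonal vector whenever a linear dependence occurs. Given the images of the first $j-1$ basis vectors, $G$ still has its original law on their orthogonal complement. The $l$ images are therefore independent standard Gaussian vectors. The distance $d_2$ between their joint empirical law and the standard Gaussian on $\mathbb R^l$ has mean $o(1)$, and is an $N^{-1/2}$-Lipschitz function of their entries. By Gaussian concentration it exceeds $\eta$ with probability at most $e^{-N\eta^2/8}$. Taking linear combinations gives the claim. \fin

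The exponent does not depend on $l$, and this will be essential. Call a vector {\it $\delta$-sparse} if it has at most $\delta N$ nonzero entries, with $\delta<1/2$. Put
\[
|f|_\delta=\max_{|S|\leq\delta N}\|1_Sf\|,\qquad \beta=\sqrt{\delta\ln(1/\delta)} .
\]
Choosing a $1/2$-net for each support gives a set of at most $(5e/\delta)^{\delta N}$ unit vectors, called below the sparse net. A seminorm bounded on this net is bounded by twice as much on all $\delta$-sparse unit vectors \cite{Versh}.

\stat{Lemma 2} {\it Let $D$ be a diagonal matrix of zeros and ones, determined by the images under $G$ of an adaptive list of fixed length. For fixed $k$ and $\delta$, w.h.p.\ $|W(DW)^jb|_\delta\leq C_k\beta\|b\|$ for all $0\leq j\leq k$ and all $\delta$-sparse $b$. The constant depends only on $k$ and on an upper bound for $\mu+\sigma$.}

\pf{Proof} For each $b$ in the sparse net, append $b,DWb,\dots,(DW)^kb$ to the list. Apply Lemma 1 with $\eta^2=16\delta\ln(5e/\delta)$ and take a union bound. On any event of probability $\delta$, $\xi$ has norm at most $C\beta$. Hence $|Wf|_\delta\leq[\mu\sqrt\delta+\sigma(\eta+C\beta)]\|f\|$ for $f=(DW)^jb$, and $\|f\|\leq\|W\|^j$. \fin

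\pf{Proof of Theorem 1} Because of the delay, $h$ on $[0,T]$ determines $x$ on $[0,T+\tau]$. By Eq.~(\ref{lip}), this map $F:L^2[0,T]\to C[0,T+\tau]$ has linear growth, and so has the Lipschitz constant of $x$. Existence and uniqueness follow in steps of length $\tau$.

The map $F$ can jump when $V$ grazes the threshold, so its almost sure continuity must be checked. If the stimulus alone produces no spike, then $h=x=0$. Otherwise all neurons fire their first spike at a common time $t_1-\tau$. Then $h=0$ on $[0,t_1]$, and $\nu>0$ after $t_1$. Restrict $F$ to inputs vanishing on $[0,t_1]$, and let $T>t_1$. By Eq.~(\ref{UY}),
\[
T^{m+1}=\inf\Big\{t\geq0:\ e^t(U(t)-1)\geq\sum_{l\leq m}e^{T^l}\Big\},
\]
so by induction every spike time is nonincreasing in $U$.

Write $h=(\mu+\sigma\xi)\nu+h^\circ$, where $h^\circ$ is independent of $\xi$ and has covariance $\sigma^2[q(t,t')-\nu(t)\nu(t')]$. For fixed $h^\circ$ the times $\min(T^m,T)$ are monotone in $\xi$, hence all continuous at almost every $\xi$. Fix such a value. Since $V(t_1)<1$, there is an interval $(t_1,t_2]$ in which no nearby input produces a spike. On $[t_2,T]$ the function $K*\nu$ has a positive minimum, so there the $U$ of any close enough input lies between those belonging to $\xi\pm\eps$. The spike times are then sandwiched, and $F$ is continuous at $h$.

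Now introduce a {\it sampled network}, with the same weights and with inputs $\tilde h(t)=W\tilde x(\Delta\lfloor t/\Delta\rfloor)$, where $\tau/\Delta$ is an integer. The vectors $\tilde x(j\Delta)$ form an adaptive list. The claim is that the empirical law of $(x_i,\tilde x_i)$ on $[0,T]$ tends in $d_2$ to the law of $(x,x)$, in probability, as $N\to\infty$ and then $\Delta\to0$. This is trivial for $T=\tau$. Assume it for $T$.

The bound on $\|W\|$ and Eq.~(\ref{lip}) give $\int_0^T\|h-\tilde h\|^2dt\to0$. By Lemma 1, the empirical law of $\tilde h$ approaches the Gaussian law built, as in Eq.~(\ref{equiv}), from the empirical law of the sampled outputs. That construction is $(\mu+\sigma)$-Lipschitz for $d_2$, as one sees by applying it to a coupling of two output laws. So the empirical law of $(h_i,\tilde h_i)$ tends to that of $(h,h)$. Almost sure continuity and linear growth of $F$ give the claim for $T+\tau$, jointly with the inputs. \fin

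Since $\|h(t)-h(t')\|\leq C_T|t-t'|$ on $[0,T]$, the convergence also covers the values of $h$ at fixed times.

The critical curve arises as follows. Put $s(t)=\sqrt{q(t,t)}$. For the equivalent neuron $(\la h_+\ra,\|h_+\|)=\cT(\nu,s)$, where
\[
\cT(m,s)=\big(\la(\mu m+\sigma s\xi)_+\ra,\ \|(\mu m+\sigma s\xi)_+\|\big).
\]
On the positive quadrant $\cT$ is homogeneous, subadditive and, by Jensen's inequality, nondecreasing in both arguments. Equation~(\ref{gain}) has a root $\kappa$ by continuity, and any root gives $\cT(1,c)=\Lambda(1,c)$. Two positive eigenvectors of a monotone homogeneous map have the same eigenvalue, because each is bounded by a multiple of the other. As $\psi_2$ is strictly increasing, $\kappa$ is unique. It follows that $\kappa$ and $\Lambda$ increase strictly with $\mu$.

Also $\Lambda\geq\mu$ and $\Lambda>\sigma/\sqrt2$, so $\Lambda\leq1$ implies $\mu\leq1$ and $\sigma<\sqrt2$. Subadditivity gives, componentwise,
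\be
\cT(m,s)\leq\Lambda m\,(1,c)+\sigma(s-cm)_+\Big(\frac1{\sqrt{2\pi}},\frac1{\sqrt2}\Big).
\label{sub}
\ee
With $n=\max(\nu,s/c)$, Eq.~(\ref{up}) and Minkowski's inequality give
\be
n\leq J*I+\Lambda J*n+C_\alpha .
\label{nineq}
\ee
This proves Theorem 2(a). For part (b), the first step is to show that small activity cannot recover in the finite network.

\stat{Lemma 3} {\it There is $\eta_0=\eta_0(\alpha,\tau)>0$ such that, for $\mu\leq1$ and $\sigma\leq\sqrt2$, the conclusion of Theorem 2(b) holds if the equivalent neuron satisfies $[E*(I+\|h\|)](T)<\eta_0$ at some $T\geq t_0$.}

\pf{Proof} By Theorem 1 the network satisfies the same inequality w.h.p. Move the time origin to $T$. Then $\|U(0)\|$ and $\|(E*r)(0)\|$ are below $\eta_0$. Let $S(t)=\{i:V_i(t)>1/2\}$, which has at most $4\|U(t)\|^2N$ elements, and let $f=\|1_Sh\|+\|1_SU\|$. Equation~(\ref{ident}) with $g(V)=(2V-1)_+$ gives
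\[
x(t)=x^0(t)+\int_0^t b(t,t')\,dt' .
\]
The term $x^0$ contains the earlier spikes and the boundary term $J(t)g(V(0))$, and $\|x^0(t)\|\leq C\eta_0e^{-\gamma t}$. The vector $b(t,t')$ is supported on $S(t')$ and has norm at most $Ce^{-\gamma(t-t')}f(t')$.

As long as $4\|U\|^2\leq\delta$, Lemma 2 with $j=0$ and the bound $K*E\leq2E$ yield
\[
f(t)\leq|h|_\delta+|U|_\delta\leq C\eta_0e^{-\gamma t}+C\beta\!\int_0^t\! e^{-\gamma(t-t')}f(t')dt' .
\]
Choose $\delta$ so that $C\beta\leq\gamma/2$. By Gronwall's lemma $f$, and hence $\|x\|$, $\|h\|$ and $\|U\|$, are at most $C\eta_0e^{-\gamma t/2}$. For small $\eta_0$ the condition $4\|U\|^2\leq\delta$ can therefore never fail. After a time $O(\ln N)$ one has $\|U\|<N^{-1/2}$, so every $V_i$ stays below threshold. The total number of spikes is at most $N\int(I+\|h\|)dt\leq CN$. \fin

\pf{Proof of Theorem 2(b)} It suffices to check the hypothesis of Lemma 3. Put $z=\la v\ra$ and $w=(J+J')*z$, and note that $\|v\|\leq\sqrt z\leq1$.

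Let first $\alpha\leq1$. Then $J+J'\geq\alpha^2e^{-\alpha(t-\tau)}$ for $t>\tau$, so $C_\alpha=0$. Iterating Eq.~(\ref{nineq}) gives $n\leq\sum_{j\geq1}J^{*j}*I$, which is bounded by the renewal theorem \cite{Feller}. Equation~(\ref{up2}) and the Cauchy-Schwarz inequality now give $\nu\leq C(J+|J'|)*\sqrt z\leq C\sqrt w$. Let $\bar\nu$ and $\bar s$ be the upper limits of $\nu$ and $s$ as $t\to\infty$. By Eq.~(\ref{up}),
\[
(\bar\nu+\bar\nu^2/C,\ \bar s)\leq\cT(\bar\nu,\bar s).
\]
Since $\sigma<\sqrt2$, the second component of Eq.~(\ref{sub}) forces $\bar s\leq c\bar\nu$. The first component then forces $\bar\nu=0$. Thus $\|h(t)\|\to0$, and Lemma 3 applies.

Let now $\alpha$ be arbitrary and $\sigma$ small. In this part $C$ depends only on $\alpha$ and $\tau$. The leak term $w$ may have either sign, and has to be averaged in time. As $\cT$ increases with $\mu$, Eq.~(\ref{sub}) holds with $\Lambda=1$ and with the value of $c$ at $\mu_c(\sigma)$. This value is at most $2$ for small $\sigma$. The function
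\[
\cN(m,s)=m+\sigma(s-cm)_+
\]
is then monotone and sublinear on $\mathbb R^2$, and Eq.~(\ref{sub}) gives $\cN\circ\cT\leq\cN$. So, by Eq.~(\ref{up}), $n_1=\cN(\nu,s)$ satisfies
\[
n_1\leq J*n_1+J*I-w+3\sigma|J+J'|*\sqrt z .
\]
Integrate over $[0,T]$. One has $\int_0^T(n_1-J*n_1)\geq0$ and $\int_0^Tw\geq\int_0^Tz-C$. Hence $\int_0^Tz\leq At_0+C+C\sigma\int_0^T\sqrt z$, and by Cauchy-Schwarz
\be
\limsup_{T\to\infty}\frac1T\int_0^T\sqrt z\,dt\leq C\sigma .
\label{quiet}
\ee

Put $b=I+\nu+\sigma s\geq I+\|h\|$, and define
\[
P=E*(b\sqrt z+z),\qquad H=E*(b+\sqrt z).
\]
Equations~(\ref{up2}) and (\ref{up}) give $\nu\leq CP$ and $s\leq CH$. Thus $b\leq C(P+\sigma H)$ after $t_0$. Fix $\theta$ with $C\theta\leq\gamma/2$, and let $C\sigma\leq\gamma/2$. Then $Q=P+\theta H$ obeys
\[
Q'\leq-\gamma Q/2+C\sqrt z\,(Q+1),\qquad t>t_0 .
\]
If $Q\geq\theta\eta_0$ at all these times, then $(\ln Q)'\leq-\gamma/2+C\sqrt z$. For $\sigma\leq\sigma_0(\alpha,\tau)$, Eq.~(\ref{quiet}) would give $Q\to0$, a contradiction. So $H<\eta_0$ at some $T>t_0$, and Lemma 3 applies. \fin

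\pf{Proof of Theorem 3(a)} A hat denotes multiplication by $e^{-\lambda t}$. By Eq.~(\ref{exponent}), $p=\Lambda\hat J$ is a probability density. By the renewal theorem \cite{Feller}, $R=\sum_{j\geq1}p^{*j}$ is bounded and tends to $R_\infty=1/\int tp\,dt$. Hence $R*f\to R_\infty\int f$ for every integrable $f$.

Before time $\tau$ the neurons feel only the stimulus, and their number of spikes diverges with $A$. So does $\nu(3\tau)$, which proves the assertion about large $A$. Suppose now that $\nu(t_*-1)>\nu_*$. Since $\nu(t+u)\geq e^{-\alpha u}\nu(t)$ for $u\geq0$, one has $\la U\ra-1\geq b$ on the window $[t_*,t_*+\tau]$, where $b=\nu_*/C-1$. Define $a=0$ before this window, $a=b/c^2$ on it, and $a=(\Lambda J*a-2)_+$ after it. The claim is that $\Theta=(U-1)_+$ satisfies
\be
\la\Theta(t)\ra\geq a(t),\qquad\la\Theta(t)\Theta(t')\ra\geq c^2a(t)a(t') .
\label{low}
\ee

For a Gaussian pair, $\la(U_1-1)_+(U_2-1)_+\ra$ is nondecreasing in the means and in every entry of the covariance matrix. This follows by Gaussian interpolation \cite{Kahane}, because all first and second derivatives of the mollified integrand are nonnegative. The process $U$ has mean $K*I+\mu J*\la Y\ra$ and nonnegative covariance $\sigma^2\la(J*Y)(t)(J*Y)(t')\ra$, and $Y\geq\Theta$.

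Assume Eq.~(\ref{low}) up to time $T$, and put $a_1=J*a$. Up to $T+\tau$, the mean and covariance of $U$ dominate those of $a_1(t)(\mu+\sigma c\xi)$. The positive part of $\mu+\sigma c\xi$ has mean $\Lambda$ and norm $\Lambda c$. Therefore $\la\Theta\ra\geq\Lambda a_1-1$, which gives the first inequality after the window; on the window, $\la\Theta\ra\geq b$. Moreover
\bea
\la\Theta(t)\Theta(t')\ra&\geq&\Lambda^2c^2a_1(t)a_1(t')-\Lambda[a_1(t)+a_1(t')]\nonumber\\
&\geq&c^2[\Lambda a_1(t)-2][\Lambda a_1(t')-2]\nonumber
\eea
whenever the last two brackets are positive. If $t$ lies in the window, comparison with an independent pair gives instead $\la\Theta(t)\Theta(t')\ra\geq b\,a(t')$. This proves Eq.~(\ref{low}) by induction.

Now $a\geq\Lambda J*a+f$, with $f=0$ before the window, $f=b/c^2$ on it and $f=-2$ after it. Choose $\nu_*$ so large that $\int\hat f>0$; this condition does not involve $t_*$. Then $\hat a\geq\hat f+R*\hat f$, and so $\liminf\la\hat Y\ra>0$.

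For the matching upper estimate, Eq.~(\ref{nineq}) gives $\hat n-p*\hat n\leq Ce^{-\lambda t}$. Hence $\hat n$ is bounded, and by Eq.~(\ref{lip}) $\hat x$ and $\hat h$ are uniformly Lipschitz in mean square. The integral of $\hat n-p*\hat n$ over any $[0,T]$ is nonnegative. This function is therefore integrable and, being uniformly continuous, tends to zero. By the renewal theorem $\hat n$ has a limit $n_\infty$. The limit is positive, since $\la Y\ra\leq K*(I+\Lambda n)$.

In fact $(\hat\nu,\hat s)\to n_\infty(1,c)$. Otherwise one component stays below its target by a fixed amount, on intervals of fixed length at arbitrarily late times. Near $(1,c)$, both components of $\cT$ increase strictly with each argument. By Eq.~(\ref{up}), $(\hat\nu,\hat s)\leq p*\cT(\hat\nu,\hat s)/\Lambda+o(1)$. So both components would miss their targets by a fixed amount a time $\tau+1$ later, contradicting $\hat n\to n_\infty$.

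Finally put $X=p*\hat h_+/\Lambda$. Then $0\leq\hat x\leq X+o(1)$, while $\|\hat x\|$ and $\|\hat h_+\|/\Lambda$ both tend to $cn_\infty$. It follows that $\|X\|\to cn_\infty$, that $\|X-\hat x\|\to0$, and that
\[
\int p(u)\Big\|\frac{\hat h_+(t-u)}\Lambda-X(t)\Big\|^2du=\frac{p*\|\hat h_+\|^2}{\Lambda^2}-\|X\|^2
\]
tends to zero. By uniform continuity, $\|\hat h_+(t-u)-\Lambda\hat x(t)\|\to0$ for each $u>\tau$. Comparing two values of $u$ shows that the increments of $\hat x$ over any fixed lag vanish as $t\to\infty$, and hence so do those of $\hat h$. Thus, for every $u$,
\be
\|\hat x(t+u)-\hat x(t)\|\to0,\quad\|\hat h_+(t)-\Lambda\hat x(t)\|\to0 .
\label{freeze}
\ee
As $\hat h(t)$ tends in law to $\sigma cn_\infty(\kappa+\xi)$, part (a) follows. \fin

Part (b) does not follow from Theorem 1, which covers bounded times only. At later times the deviations from the limit may depend on the weights in an arbitrary way, so stability is needed in all directions.

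Given $\eps_0>0$, take a large multiple $T$ of $\tau$ and then a small mesh $\Delta$. Use the sampled network to define $y=\tilde x(T)/\|\tilde x(T)\|$ and $a_0=e^{-\lambda T}\|\tilde x(T)\|$. For the true network put
\[
\cD(T',a)=\int_{-\infty}^{T'}e^{-\gamma(T'-t)}\|\hat x(t)-ay\|\,dt .
\]
By Eq.~(\ref{freeze}) and the proof of Theorem 1, w.h.p.\ $a_0$ is close to $cn_\infty$ and
\bea
&&\|(Wy)_+-\Lambda y\|\leq\eps_0,\quad|\la y\ra-1/c|\leq\eps_0,\label{eig}\\
&&\cD(T,a_0)\leq\eps_0a_0,\quad e^{-\lambda T}\leq\eps_0a_0 .\label{start}
\eea
Let $D$ be the diagonal projection on the neurons with $(Wy)_i>0$, and let $B=DW/\Lambda$. Then $By=y+O(\eps_0)$.

\stat{Lemma 4} {\it There are $C$ and $\chi<1$, depending only on $\mu$ and $\sigma$, with the following property. For every $k$, if $\eps_0$ is small enough, then w.h.p.\ there is a linear functional $\ell$ such that}
\be
\|B^jf-\ell(f)y\|\leq C\chi^j\|f\|,\quad f\in\mathbb R^N,\ 0\leq j\leq k .
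\label{gap}
\ee

\pf{Proof} Fix a deterministic vector $b$. Apply Lemma 1 to the list of the sampled network up to time $T$, followed by $b,Bb,\dots,B^kb$. Put $\Pi f=(\la f\ra,\la yf\ra)$. For a unit vector $f$ in the span, with $\Pi f=(m,m')$, the empirical law of $(Wy,Wf)$ is within $C(\eta+\eps_0)$ of the law of
\[
\big(\sigma(\kappa+\xi),\ \mu m+\sigma m'\xi+\sigma\sqrt{1-m'^2}\,\xi'\big),
\]
where $\xi'$ is an independent standard Gaussian. These laws form a compact set, and their first marginal has no atom. The averages $\la Bf\ra$, $\la(By)(Bf)\ra$ and $\|Bf\|^2$ are therefore uniformly close to their Gaussian values. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, evaluated, like $\psi_1$ and $\psi_2$, at $\kappa$. For all $f$ in the span one obtains
\bea
|\Pi Bf-M\Pi f|&\leq&\omega\|f\|,\nonumber\\
\|Bf\|&\leq&(\sqrt{\Phi/\psi_2}+\omega)\|f\|+C|\Pi f|,\label{step}
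\eea
where $\omega\to0$ as $\eta,\eps_0\to0$, and
\[
M=\frac1\Lambda\begin{pmatrix}\mu\Phi&\sigma\phi\\ \mu\psi_1/\sqrt{\psi_2}&\ \sigma\Phi/\sqrt{\psi_2}\end{pmatrix}.
\]
The identities $\psi_1=\kappa\Phi+\phi$ and $\psi_2=\kappa\psi_1+\Phi$ show that $\Phi/\psi_2<1$ and that $M$ fixes $(1/c,1)$. As $M$ has positive entries, its other eigenvalue $m_2$ has modulus less than $1$.

Let $\ell_0(f)$ be the product of $\Pi f$ with the left Perron vector of $M$, normalized so that $\ell_0(y)=1$. Put $f^\circ=f-\ell_0(f)y$, so that $M\Pi f^\circ=m_2\Pi f^\circ$, and put $[f]=\|f^\circ\|+C_0|\Pi f^\circ|$. Choose $\chi<1$ larger than both $|m_2|$ and $\sqrt{\Phi/\psi_2}$, then $C_0$ large, and then $\omega$ small. Equation~(\ref{step}), applied to $f^\circ$, gives
\bea
[Bf]&\leq&\chi[f]+C\eps_0\|f\|,\nonumber\\
|\ell_0(Bf)-\ell_0(f)|&\leq&C[f]+C\eps_0\|f\| .\nonumber
\eea
This fixes $\eta$ independently of $k$. Since $\|B^jb\|\leq C^j\|b\|$, iteration gives Eq.~(\ref{gap}) for $f=b$, with $\ell=\ell_0B^k$, once $\eps_0$ is small in terms of $k$.

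Lemma 1 fails for a given $b$ with probability at most $e^{-N\eta^2/8}$. Choose $\delta_0$ with $(5e/\delta_0)^{\delta_0}<e^{\eta^2/8}$. A union bound over the sparse net gives Eq.~(\ref{gap}) for all $\delta_0$-sparse vectors. Every vector splits into at most $2/\delta_0$ such pieces with disjoint supports. As $\delta_0$ does not depend on $k$, this only changes $C$. \fin

\pf{Proof of Theorem 3(b)} Put $d=h_+-Dh\geq0$. Then, in each coordinate,
\be
x=J*(Dh)+\rho,\qquad|\rho|\leq C(1+E*d).
\label{resid}
\ee
If $D_{ii}=0$ this is Eq.~(\ref{up}). If $D_{ii}=1$, use Eq.~(\ref{ident}) with $g(V)=V$, together with $-K*h_-\leq V\leq1$.

The parameters are chosen in this order: a block length $L\geq1$, with $k=\lceil L/\tau\rceil$; then $\delta$; then $\eps$; and then $\eps_0\leq\eps$. Constants $C$ depend on none of them, while $C_L$ may depend on $L$. Write $\zeta$ for any bound of the form $C_L(\beta\eps+\eps_0)$. By Lemma 1, w.h.p.\ $|Wy|_\delta\leq C\beta$, and at most $C\sqrt\eps N$ entries of $Wy$ have modulus at most $\sqrt\eps$. On this event and those of Lemmas 2 and 4, the rest of the argument is deterministic.

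Suppose that at some time $T'$
\be
\cD(T',a)\leq\eps a,\qquad e^{-\lambda T'}\leq\eps_0a .
\label{ind}
\ee
Put $u=\hat x/a-y$ and $d_1=\hat d/a$, and measure time from $T'$. An entry of $d_1$ is nonzero only where the signs of $W\hat x$ and $Wy$ disagree. Hence $d_1\leq|Wu|$, and $d_1$ is supported where $|Wu|\geq|Wy|$. On $[0,L]$, Eq.~(\ref{resid}) becomes
\[
u(t)=\int_0^tp(t-t')Bu(t')dt'+f(t),\quad f=f_0+f_1+f_2 .
\]
Here $f_0$ collects the contributions of times before $T'$, and $\|f_0\|\leq C\eps e^{-\gamma t}$. The term $f_1$ contains $By-y$ and the bounded part of $\rho$, and $\|f_1\|\leq C\eps_0$. The last term obeys, in each coordinate,
\be
|f_2(t)|\leq C\int_0^te^{-\gamma(t-t')}d_1(t')dt' .
\label{f2}
\ee
With convolutions now starting from $0$, the solution on $[0,L]$ is
\be
u=\sum_{j=0}^kp^{*j}*(B^jf).
\label{series}
\ee

Gronwall's lemma first gives $\|u\|+\|d_1\|\leq C_L\eps$. The support of $d_1(t)$ then contains at most a fraction $C\sqrt\eps+C_L\eps$ of the neurons, which is below $\delta$ for small $\eps$. By Eq.~(\ref{f2}), $f_2(t)$ is an integral of $\delta$-sparse vectors whose norms integrate to at most $C_L\eps$.

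This crude bound can be improved. Fix $\gamma'\in(0,\gamma)$ with $\chi\int pe^{\gamma't}dt<1$, so that $\sum_j\chi^jp^{*j}*e^{-\gamma't}\leq Ce^{-\gamma't}$. Apply $W$ to Eq.~(\ref{series}). Estimate the terms in $f_0$ by Lemma 4, those in $f_1$ by the operator norm, and those in $f_2$ by Lemma 2. The result is
\[
\|d_1(t)\|\leq|Wu(t)|_\delta\leq C\eps e^{-\gamma't}+\zeta .
\]
By Eq.~(\ref{f2}), $\|f(t)\|$ obeys a bound of the same form. Lemma 4 in Eq.~(\ref{series}) now gives
\[
\|u-(R*\ell(f))\,y\|\leq C\eps e^{-\gamma't}+\zeta .
\]
Put $b=R_\infty\int_0^L\ell(f)dt$, so that $|b|\leq C\eps+\zeta$. Then
\be
\|u(t)-by\|\leq C\eps\,\Omega(t)+\zeta,
\label{contract}
\ee
where $\Omega=e^{-\gamma't}+|R-R_\infty|*e^{-\gamma't}$ is a fixed bounded function tending to zero. Therefore
\[
\cD(T'+L,a(1+b))\leq a\big\{C\eps[e^{-\gamma L}+(E*\Omega)(L)]+\zeta\big\}.
\]

Take $L$ so large that the first term in braces is below $\eps/4$. Take $\delta$, and later $\eps_0/\eps$, so small that $\zeta\leq\eps/4$. For small $\eps$, Eq.~(\ref{ind}) then holds again at $T'+L$, with $a(1+b)$ in place of $a$. It holds at $T$ by Eq.~(\ref{start}), and hence at all times $T+jL$, with amplitudes $a_j$ that satisfy $|\ln(a_j/a_0)|\leq C\eps j$. On the $j$-th block, Eq.~(\ref{contract}) gives $\|\hat x/a_j-y\|\leq C\eps$. Since $\la y\ra$ is close to $1/c$, taking $T\geq1/\eps$ and renaming $\eps$ gives Eq.~(\ref{forever}). \fin

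For the pool of Ref.~\cite{FM}, these results separate two notions of critical strength. The bound computed there concerns one synchronous spike, and depends on $\alpha$. The strength above which some stimulus produces runaway is $\mu_c(\sigma)$, which depends neither on $\alpha$ nor on $\tau$. Disorder does lower it. From $\psi_1(\kappa)-\kappa\sim\phi(\kappa)/\kappa^2$ and $\psi_2(\kappa)=1+\kappa^2+o(1)$ as $\kappa\to\infty$, one finds
\be
1-\mu_c(\sigma)\sim\sqrt{\frac e{2\pi}}\ \sigma^3e^{-1/(2\sigma^2)},\qquad\sigma\to0 .
\ee
The shift is smaller than any power of $\sigma$, but it becomes large at moderate disorder: $\mu_c(1)\approx0.69$. During runaway the relative activities freeze into a rectified Gaussian pattern, in which a fraction $1-\Phi(\kappa)$ of the neurons has a vanishing share.

Some questions remain open. For $\alpha>1$ and $\sigma>\sigma_0$, only boundedness of the equivalent neuron has been proved below the curve, so a bounded self-sustained state is not excluded there. The constant $\sigma_0$ has not been evaluated. Above the curve, the fate of stimuli that keep $\nu$ below $\nu_*$ has not been classified. Pools with net inhibition, for which $\cT$ is not monotone, require a different method.

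\end{document}
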